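\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\hx}{\hat x}
\newcommand{\hr}{\hat r}

\title{A Phase Transition Between Consensus and Rhetoric\\ on Homogeneous Discourse Sheaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the outcome of the joint diffusion of beliefs and expressions on \emph{homogeneous} discourse sheaves. Here the initial state is random and locally bounded, its law has a vertex-transitive symmetry, and it concentrates like a Gaussian of variance $o(1/\log n)$, where $n$ is the number of agents. Either both restriction maps adapt on every edge, or exactly one does. We prove that, at each fixed ratio of update rates, the opinions then follow those of a single-edge system, in mean square and uniformly for all time.

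Without stubborn directions the limit is explicit. Below a critical rate ratio, opinions fade to neutrality. Above it, public agreement coexists with a rescaled Friedkin--Johnsen equilibrium whose stubbornness is selected by the dynamics. For constant sheaves with many topics and independent centered Gaussian opinions, the threshold is given by the effective conductance of the limiting graph, and it vanishes exactly when that graph is recurrent. For Gaussian sheaves it is given by the Euler characteristic.

With stubborn directions and a spectral gap for the free Laplacian, we compute the limit of slow structural adaptation. When the stubborn opinions are incompatible, it amplifies every nonzero mode of the sheaf Poisson equilibrium.
\end{abstract}

\section{Introduction}

A group can stop arguing for two quite different reasons. Its members may have persuaded one another, or they may have found ways of speaking under which their differences no longer show. Which of these happens? It should depend on how quickly people revise their words compared with their beliefs, and on who talks to whom.

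The discourse sheaves of Hansen and Ghrist~\cite{HG} make the question precise: opinions and expression maps descend a common disagreement energy, at rates $\alpha$ and $\beta$. Bosca and Ghrist~\cite{BG} add stubborn directions and frozen maps, and study the role of $\beta/\alpha$. Their stagnation bounds \cite[\S6]{BG} control the two extreme regimes through effective spectral gaps evaluated along the unknown trajectory. They leave the boundary between the regimes open. The available test for the survival of free opinions is a conservation law at a single vertex (\cite[Theorem 9.3]{HG}, \cite[Proposition 5.4]{BG}), which has also been used to argue that joint diffusion avoids oversmoothing in neural networks~\cite{HC}. This test is only sufficient, and it does not identify the limit.

This paper locates the boundary, and computes the limit on both sides of it, for homogeneous networks. We require all agents to look alike in law, and local quantities to self-average. Self-averaging holds for Gaussian opinions on many more than $\log n$ topics. It also holds for scalar opinions with Gaussian restriction maps and many more than $\log n$ neighbors. Every edge has the same number $j\in\{1,2\}$ of adapting maps. For $j=1$ the vertex conservation law is in general unavailable. The outcome depends on the rates and the policy only through
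\[
\kappa=j\beta/\alpha .
\]

Let $L$ be the initial sheaf Laplacian. In the absence of stubborn directions, the limiting opinions are approximately
\[
\sqrt{\frac z\kappa}\;\frac{(L+z)^{-1}x_0}{\|(L+z)^{-1}x_0\|},
\qquad\text{where}\qquad \kappa\,\langle x_0,(L+z)^{-1}x_0\rangle=1 ,
\]
and approximately zero if there is no root $z>0$. Inner products are averaged over agents. Consider initially honest agents with independent centered Gaussian opinions on many topics. On large cycles and two-dimensional tori, every fixed $\beta>0$ prevents true consensus. On three-dimensional tori with $j=2$, consensus persists up to $\beta/\alpha=1.978\ldots$ and fails beyond it, whereas the vertex test applies only beyond $6$. Incompatible stubborn directions produce a different effect. When the free Laplacian has a spectral gap, arbitrarily slow adaptation carries beliefs past the equilibrium that they would reach with no adaptation.

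Several ingredients are borrowed. The self-averaging idea is that of Stanley's limit of infinite spin dimension~\cite{St}. The single-edge system is a two-layer linear network, and solving such networks through a conserved imbalance and an Oja equation is standard \cite{Oja,Fu,TFHV}; see \cite{MBB} for a recent high-dimensional analysis. The equation for $z$ is familiar from homogeneous pinning models~\cite{Gi}. Our main contribution is to show that the network flow obeys this system for all time, with constants independent of the graph and the stalks.

Section~\ref{s:prelim} fixes the setting, and Section~\ref{s:red} proves the reduction. Section~\ref{s:phase} derives the phase transition and evaluates it for constant and Gaussian sheaves. Section~\ref{s:stub} treats stubborn directions.

\section{Preliminaries: Joint Diffusion and Homogeneity}\label{s:prelim}

\subsection{The Constrained Joint Dynamics}

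Let $G=(V,E)$ be a finite simple graph with $n\ge2$ vertices. A discourse sheaf consists of finite-dimensional Euclidean stalks $\mathcal F(v)$, $\mathcal F(e)$ and linear maps $\mathcal F_{v\unlhd e}:\mathcal F(v)\to\mathcal F(e)$. Put $C^0=\bigoplus_v\mathcal F(v)$ and $C^1=\bigoplus_e\mathcal F(e)$. We identify the maps with the coboundary $\delta:C^0\to C^1$, whose blocks are $\delta_{ev}=\pm\mathcal F_{v\unlhd e}$ for $v\in e$ and zero otherwise. Any operator with this sparsity pattern is called a \emph{structure}.

Each vertex stalk splits orthogonally into stubborn and free directions. The free directions form the sheaf $\cQ$ of \cite[\S3]{BG}, and $P$ denotes the orthogonal projection onto $C^0(\cQ)$. Let $\cI$ be the set of adapting incidences, and let $\Pi$ delete all blocks outside $\cI$. The state $\theta=(x,\delta)$ evolves by the dynamics of \cite[\S5]{BG}:
\begin{equation}\label{e:flow}
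x'=-\alpha P\delta^Tr,\qquad \delta'=-\beta\,\Pi(rx^T),\qquad r=\delta x .
\end{equation}
The stubborn part $u=(I-P)x$ is constant. Dissipation of $\frac12|r|^2$ bounds $\int|\theta'|^2$, so solutions exist for all $t\ge0$.

\emph{Throughout, every edge has exactly $j$ adapting incidences, where $j\in\{1,2\}$.} We rescale time so that $\alpha=1$ and $\kappa=j\beta$.

\subsection{Three Norms}

We write $a\cdot b$ and $|a|$ for the Euclidean inner product and norm, using the Frobenius norm on structures. On both $C^0$ and $C^1$, the \emph{averaged} versions are $\langle a,b\rangle=a\cdot b/n$ and $\|a\|=|a|/\sqrt n$. We put $(a\otimes b)f=\langle b,f\rangle a$. Let $r_{[v]}$ be the restriction of $r$ to the edges at $v$. The \emph{local} norms are
\[
|x|_\infty=\max_v|x_v|,\qquad |r|_\infty=\max_v|r_{[v]}|,\qquad
|D|_\infty^2=\max_v\sum_{e\ni v}\sum_{w\in e}|D_{ew}|_{\rm op}^2 ,
\]
and $|\theta|_\infty=\max\{|x|_\infty,|\delta|_\infty\}$. Cochains satisfy $\|a\|\le|a|_\infty$.

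\begin{lemma}\label{l:bil}
Let $\mathsf B$ be one of the bilinear maps $(D,x)\mapsto Dx$, $(D,r)\mapsto D^Tr$, $(r,x)\mapsto\Pi(rx^T)$, where $D$ is a structure. Then
\[
|\mathsf B(a,b)|_\infty\le2|a|_\infty|b|_\infty,\qquad
|\mathsf B(a,b)|\le2\min\{|a|_\infty|b|,\ |a|\,|b|_\infty\}.
\]
Hence, on $\{|\theta|_\infty\le M\}$, the map $\theta\mapsto r$ and the vector field \eqref{e:flow} are Lipschitz for both $|\cdot|$ and $|\cdot|_\infty$, with constants depending only on $M$ and an upper bound for $\beta$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives
\[
|(Dx)_e|^2\le2\sum_{w\in e}|D_{ew}|_{\rm op}^2|x_w|^2,\qquad
|(D^Tr)_v|^2\le|r_{[v]}|^2\sum_{e\ni v}|D_{ev}|_{\rm op}^2 .
\]
The block $r_ex_w^T$ has operator and Frobenius norm $|r_e||x_w|$. Sum these over the edges at one vertex, or over the whole graph, using $\sum_v|r_{[v]}|^2=2|r|^2$. The Lipschitz bounds follow by changing one factor at a time, since $P$ is a contraction in each stalk.
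\end{proof}

\subsection{Homogeneous Initial States}

\begin{definition}\label{d:hom}
A random initial state $\theta_0=(x_0,\delta_0)$ is \emph{$N$-homogeneous} if it has the following two properties.
\begin{enumerate}
\item \emph{Symmetry.} A group $\Gamma$ acts on $G$ by automorphisms, transitively on $V$ and preserving $\cI$. It also acts orthogonally on $C^0$ and $C^1$, carrying the stalk of each cell to the stalk of its image and commuting with $P$. For every $\gamma\in\Gamma$, the state $(\gamma x_0,\gamma\delta_0\gamma^{-1})$ has the law of $\theta_0$.
\item \emph{Concentration.} For Borel sets $X,Y$ at Euclidean distance $s$,
\[
\min\{\PP(\theta_0\in X),\PP(\theta_0\in Y)\}\le e^{-Ns^2/8}.
\]
\end{enumerate}
\end{definition}

Symmetry is required of the law only. Standard Gaussian measure satisfies $\PP(X)\PP(Y)\le e^{-s^2/4}$ for sets at distance $s$~\cite{Ma}. Thus every Gaussian law with covariance at most $I/N$, degenerate or not, has property (2).

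For $\Lambda\ge1$, let $\Omega_\Lambda$ be the set of initial states such that $|\theta_0|_\infty\le\Lambda$ and either $u=0$ or $\|u\|\ge1/\Lambda$. This set is $\Gamma$-invariant.

\section{Reduction to a Single Conversation}\label{s:red}

In \eqref{e:flow}, each map learns from the opinion of one agent. We compare this with a system that ignores the graph after time zero: a single speaker with opinion space $C^0$ learns a single map into $C^1$.

\subsection{The Reduced Flow}

The \emph{reduced flow} is
\begin{equation}\label{e:red}
\hx'=-PA^T\hr,\qquad A'=-\kappa\,\hr\otimes\hx,\qquad \hr=A\hx,\qquad (\hx,A)(0)=(x_0,\delta_0).
\end{equation}
It is again a gradient flow of a nonnegative energy, so it exists for all time. In general $A(t)$ is not a structure. Both flows commute with $\Gamma$. From $\hr'=A\hx'-\kappa\|\hx\|^2\hr$ we obtain
\begin{equation}\label{e:en}
\tfrac12(\|\hr\|^2)'=-\|\hx'\|^2-\kappa\|\hx\|^2\|\hr\|^2 .
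\end{equation}
If $\hr$ ever vanishes, the solution is constant. Otherwise the arithmetic--geometric mean inequality gives
\begin{equation}\label{e:len}
2\sqrt\kappa\,\|\hx\|\,\|\hx'\|\le-\|\hr\|',\qquad\text{and so}\qquad
\|\hx(t)\|^2\le\|x_0\|^2+\|\delta_0x_0\|/\sqrt\kappa .
\end{equation}
We always have $\|\hx\|\ge\|u\|$. When $u=0$,
\begin{equation}\label{e:mono}
(\|\hx\|^2)'=-2\|\hr\|^2\le0,\qquad (\|x\|^2)'=-2\|r\|^2\le0 .
\end{equation}
Therefore either $\hx\to0$, or $\|\hx\|$ is bounded below and $\hx$ has finite length by \eqref{e:len}. In both cases it has a limit $\hx^\infty$.

\begin{theorem}[Reduction for all time]\label{t:red}
For every $\Lambda\ge1$ and $\varepsilon>0$ there is $c>0$, depending on nothing else, with the following property. Let $\kappa\in[1/\Lambda,\Lambda]$ and let $\theta_0$ be $N$-homogeneous. Outside an event of probability at most
\[
\PP(\theta_0\notin\Omega_\Lambda)+c^{-1}ne^{-cN},
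\]
the solutions of \eqref{e:flow} and \eqref{e:red} satisfy:
\begin{enumerate}
\item $\sup_{t\ge0}\|x(t)-\hx(t)\|\le\varepsilon$.
\item If $\|\hx^\infty\|\ge\varepsilon$, then $\theta(t)$ converges exponentially to a state with $\delta^\infty x^\infty=0$, and $\bigl||x_v^\infty|-\|\hx^\infty\|\bigr|\le\varepsilon/2$ for every $v$.
\end{enumerate}
\end{theorem}

The proof has two stages. On a bounded time interval, all agents have nearly the same two-time correlations, which makes the reduced flow an approximate solution of \eqref{e:flow}. At later times, disagreement decays exponentially as long as no opinion approaches zero. A mean-square bound cannot exclude such an event at a single vertex, so we use concentration a second time, now on the true trajectory up to its first failure.

Unless stated otherwise, $C$ depends only on $\Lambda$, and $C_T$ only on $\Lambda$ and $T$. The symbol $\Delta$ denotes a difference between two solutions.

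\subsection{Bounded Time Intervals}

Integrating the equation for $A$ turns \eqref{e:red} into
\begin{equation}\label{e:vol}
\begin{aligned}
\hr(t)&=\delta_0\hx(t)-\kappa\int_0^t\langle\hx(s),\hx(t)\rangle\,\hr(s)\,ds,\\
\hx'(t)&=-P\delta_0^T\hr(t)+\kappa\int_0^t\langle\hr(s),\hr(t)\rangle\,P\hx(s)\,ds .
\end{aligned}
\end{equation}

\begin{lemma}\label{l:reg}
For $\theta_0\in\Omega_\Lambda$ and $t\le T$, the local norms of $\hx,\hx',\hr,\hr'$ are at most $C_T$. The map $\theta_0\mapsto(\hx(t),\hr(t))$ is $C_T$-Lipschitz on $\Omega_\Lambda$ for the Euclidean norm.
\end{lemma}

\begin{proof}
By \eqref{e:en} and \eqref{e:len}, $\|\hx\|$ and $\|\hr\|$ are at most $C$, so the scalar kernels in \eqref{e:vol} are bounded. Integrate the second equation and insert the result in the first. By Lemma~\ref{l:bil}, the function $f=|\hx|_\infty+|\hr|_\infty$ satisfies $f(t)\le C+C_T\int_0^tf$, so Gr\"onwall's inequality bounds it. The second equation then bounds $\hx'$, and the derivative of the first bounds $\hr'$.

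For two initial states put $h=|\Delta\hx|+|\Delta\hr|$. The first kernel changes by at most $Cn^{-1/2}(|\Delta\hx(s)|+|\Delta\hx(t)|)$, and it multiplies a cochain of Euclidean norm at most $Cn^{1/2}$. The second kernel behaves in the same way. Terms containing $\Delta\delta_0$ are at most $C_T|\Delta\delta_0|$, by the local bounds and Lemma~\ref{l:bil}. Hence
\[
|\Delta\hr(t)|\le C_T\Bigl(|\Delta\theta_0|+|\Delta\hx(t)|+\int_0^th\Bigr),\qquad
|\Delta\hx'(t)|\le C_T\Bigl(|\Delta\theta_0|+h(t)+\int_0^th\Bigr).
\]
It follows that $h(t)\le C_T(|\Delta\theta_0|+\int_0^th)$, and Gr\"onwall's inequality applies again.
\end{proof}

\begin{proposition}[Self-averaging]\label{p:fin}
Let $T>0$, and let $\eta>0$ be sufficiently small in terms of $\Lambda$ and $T$. There is $c=c(\Lambda,T,\eta)>0$ such that, outside an event of probability $c^{-1}ne^{-cN}$, the condition $\theta_0\in\Omega_\Lambda$ implies, for all $v$ and all $s,t\le T$,
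\begin{equation}\label{e:avg}
\begin{gathered}
\bigl|\hx_v(s)\cdot\hx_v(t)-\langle\hx(s),\hx(t)\rangle\bigr|\le\eta,\qquad
\bigl||\hr_{[v]}(t)|^2-2\|\hr(t)\|^2\bigr|\le\eta,\\
\Bigl|\sum_{e:(v,e)\in\cI}\hr_e(s)\cdot\hr_e(t)-j\langle\hr(s),\hr(t)\rangle\Bigr|\le\eta .
\end{gathered}
\end{equation}
In that case, with $\hat\delta(t)=\delta_0-\beta\int_0^t\Pi(\hr\hx^T)$ and $\hat\theta=(\hx,\hat\delta)$,
\begin{equation}\label{e:close}
|\theta-\hat\theta|_\infty+|r-\hr|_\infty\le C_T\eta\qquad\text{on }[0,T].
\end{equation}
\end{proposition}

\begin{proof}
Each inequality in \eqref{e:avg} compares a quantity $f_v$ with its average over $v$. By Lemma~\ref{l:reg}, $f_v$ is $C_T$-Lipschitz in $(s,t)$ and in $\theta_0\in\Omega_\Lambda$. Fix $(s,t)$, and assume that $\Omega_\Lambda$ has positive probability. Conditionally on $\Omega_\Lambda$, the law of $f_v$ does not depend on $v$; let $f^*$ be a median.

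The subsets $\{f_v\ge f^*+\eta/4\}$ and $\{f_v\le f^*\}$ of $\Omega_\Lambda$ are at distance at least $\eta/(4C_T)$, and the first is no more probable than the second. Its probability is therefore at most $e^{-N\eta^2/(128C_T^2)}$. The lower tail is the same. A union bound over the vertices, the three quantities, and a grid of pairs $(s,t)$ of mesh $\eta/(8C_T)$ proves \eqref{e:avg}.

The definition of $\hat\delta$ gives
\begin{align*}
(\hat\delta\hx)_e(t)&=(\delta_0\hx(t))_e-\beta\int_0^t\Bigl(\sum_{v:(v,e)\in\cI}\hx_v(s)\cdot\hx_v(t)\Bigr)\hr_e(s)\,ds,\\
(\hat\delta^T\hr)_v(t)&=(\delta_0^T\hr(t))_v-\beta\int_0^t\Bigl(\sum_{e:(v,e)\in\cI}\hr_e(s)\cdot\hr_e(t)\Bigr)\hx_v(s)\,ds .
\end{align*}
The first sum has $j$ terms, and $\kappa=j\beta$. Comparison with \eqref{e:vol} yields
\[
|\hat\delta\hx-\hr|_\infty+|\hx'+P\hat\delta^T\hr|_\infty\le C_T\eta .
\]
Since $|\hat\theta|_\infty\le C_T$, the curve $\hat\theta$ solves \eqref{e:flow} up to an error of local norm $C_T\eta$. Lemma~\ref{l:bil} and Gr\"onwall's inequality give \eqref{e:close} as long as $|\theta-\hat\theta|_\infty\le1$. For small $\eta$ this covers $[0,T]$.
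\end{proof}

\subsection{Long Times}

\begin{proposition}[Settling]\label{p:long}
For $M\ge1$ and $\nu\in(0,1]$ there is $\zeta=\zeta(\Lambda,M,\nu)>0$ with the following property. Given $T>0$, let $\Omega'$ be the set of initial states whose trajectories under \eqref{e:flow} satisfy
\[
\sup_{t\le T}|\theta(t)|_\infty\le M,\qquad \min_v|x_v(T)|\ge\nu/2,\qquad |r(T)|_\infty\le\zeta .
\]
There is $c=c(\Lambda,M,\nu,T)>0$ such that, outside an event of probability $2ne^{-cN}$, the condition $\theta_0\in\Omega'$ implies that $|\theta(t)-\theta(T)|_\infty\le\nu/4$ for all $t\ge T$, and that $\theta$ converges exponentially to a state with $r=0$.
\end{proposition}

It is essential that $\zeta$ does not depend on $T$.

\begin{proof}
In this proof $C$ may depend on $\Lambda,M,\nu$, but not on $T$. The discrepancy satisfies $r'=-H_\theta r$, where
\[
H_\theta f=\delta P\delta^Tf+\beta\,\Pi(fx^T)x .
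\]
The second term multiplies $f_e$ by $\beta\sum_{v:(v,e)\in\cI}|x_v|^2$. Thus $H_\theta$ is symmetric, and $H_\theta\succeq2m$ whenever all $|x_v|\ge\nu/4$, where $m=\nu^2/(64\Lambda)$.

We will choose a small $a>0$ and then $\zeta<a$. On $\Omega'$ define
\[
F_v(t)=\sup_{T\le s\le t}e^{m(s-T)}|r_{[v]}(s)|,\qquad
\sigma=\inf\{t\ge T:\max_vF_v(t)\ge a\}.
\]
Up to time $\sigma$ we have $|\theta'|_\infty\le Cae^{-m(t-T)}|\theta|_\infty$. For small $a$ this gives $|\theta(t)-\theta(T)|_\infty\le\nu/4$, and hence $2m\preceq H_\theta\preceq C$. If $\sigma=\infty$, the conclusion follows. It remains to bound $p_0=\PP(\theta_0\in\Omega',\ \sigma<\infty)$.

\emph{Step 1: the functions $F_v$ are Lipschitz before failure.} Take $\theta_0,\tilde\theta_0\in\Omega'$ and a finite $t$ with $T\le t\le\min\{\sigma,\tilde\sigma\}$. Lemma~\ref{l:bil} gives $|\Delta\theta(T)|+|\Delta r(T)|\le Ce^{CT}|\Delta\theta_0|$. On $[T,t]$ it also gives
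\[
|\Delta\theta'|\le C|\Delta r|+C|\tilde r|_\infty|\Delta\theta|,\qquad
|\Delta r'+H_\theta\Delta r|=|(H_\theta-H_{\tilde\theta})\tilde r|\le C|\tilde r|_\infty|\Delta\theta| .
\]
Let $X$ and $Y$ be the suprema over $s\in[T,t]$ of $|\Delta\theta(s)|$ and $e^{m(s-T)}|\Delta r(s)|$. Using $H_\theta\succeq2m$ and $|\tilde r(s)|_\infty\le ae^{-m(s-T)}$, we integrate to obtain
\[
X\le|\Delta\theta(T)|+CY+CaX,\qquad Y\le|\Delta r(T)|+CaX .
\]
Fix $a=a(\Lambda,M,\nu)$ small enough to absorb the terms containing $aX$. Then
\begin{equation}\label{e:lip}
|F_v(t)-\tilde F_v(t)|\le Y\le K|\theta_0-\tilde\theta_0|,\qquad K=Ce^{CT},
\end{equation}
and $K$ does not depend on $t$.

\emph{Step 2: at the time of failure, some vertex is far from failing.} Up to time $\sigma$ we have $\|r\|+\|r'\|\le C\zeta e^{-2m(t-T)}$. Also
\[
F_v(\sigma)\le|r_{[v]}(T)|+\int_T^\sigma e^{m(s-T)}\bigl(m|r_{[v]}|+|r'_{[v]}|\bigr)\,ds .
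\]
The average of $|f_{[v]}|$ over $v$ is at most $\sqrt2\|f\|$. Averaging therefore gives $\min_vF_v(\sigma)\le C\zeta$. Fix $\zeta<a$ so that $C\zeta\le a/2$.

\emph{Step 3: comparison of early and late failures.} Suppose $p_0>0$, and let $t_*$ be a median of $\sigma$ conditional on $\{\theta_0\in\Omega',\ \sigma<\infty\}$. Fix a vertex $o$, and consider the subsets of $\Omega'$
\[
E_1=\{\sigma\le t_*,\ F_o(\sigma)=a\},\qquad
E_2=\{t_*\le\sigma<\infty,\ F_o(\sigma)\le a/2\}.
\]
The set $\Omega'$ and the time $\sigma$ are $\Gamma$-invariant, so the probabilities of $E_1$ and $E_2$ do not depend on $o$. Whenever $\sigma<\infty$, some vertex has $F_v(\sigma)=a$, and by Step 2 some vertex has $F_v(\sigma)\le a/2$. Hence each of $E_1,E_2$ has probability at least $p_0/(2n)$.

If $\theta_0\in E_1$ and $\tilde\theta_0\in E_2$, then $\sigma\le\tilde\sigma$, so $\tilde F_o(\sigma)\le\tilde F_o(\tilde\sigma)\le a/2$. By \eqref{e:lip} at $t=\sigma$, the two sets are at distance at least $a/(2K)$. Concentration gives $p_0\le2n\exp(-Na^2/(32K^2))$.
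\end{proof}

\subsection{Completing the Reduction}

\begin{proof}[Proof of Theorem~\ref{t:red}]
Put $\nu=\min\{\varepsilon/3,1/\Lambda\}$. We first find a bound $M$ that is independent of $T$. Suppose that $\theta_0\in\Omega_\Lambda$, that \eqref{e:avg} holds with $\eta\le\min\{1,T^{-2}\}$, and that $\|\hx(T)\|\ge\nu$. Then $\|\hx\|\ge\nu$ on $[0,T]$, either by \eqref{e:mono} or because $\|u\|\ge\nu$. From \eqref{e:en}, \eqref{e:len} and \eqref{e:avg},
\begin{equation}\label{e:dec}
\|\hr(t)\|\le2\Lambda^2e^{-\nu^2t/\Lambda},\qquad
|\hr(t)|_\infty\le3\Lambda^2e^{-\nu^2t/\Lambda}+\sqrt\eta,\qquad |\hx(t)|_\infty\le C
\end{equation}
for $t\le T$. Integrating in the definition of $\hat\delta$ gives $|\hat\theta|_\infty\le M-1$ on $[0,T]$, for some $M=M(\Lambda,\nu)$.

Take $\zeta$ from Proposition~\ref{p:long}. Next choose $T$ with
\[
3\Lambda^2e^{-\nu^2T/\Lambda}\le\min\bigl\{\zeta/2,\ \nu^2/(4\sqrt\Lambda)\bigr\}.
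\]
Finally choose $\eta\le T^{-2}$, small enough for Proposition~\ref{p:fin}, such that $\sqrt\eta$ and the bound in \eqref{e:close} are both at most $\min\{\zeta,\nu\}/4$. Discard the exceptional events of the two propositions and the event $\theta_0\notin\Omega_\Lambda$. Then $\|x-\hx\|\le\nu/4$ on $[0,T]$.

If $\|\hx(T)\|<\nu$, then $u=0$. By \eqref{e:mono}, $\|x(t)\|+\|\hx(t)\|\le9\nu/4\le\varepsilon$ for $t\ge T$. This proves (1), and (2) is vacuous.

If $\|\hx(T)\|\ge\nu$, then \eqref{e:avg} and \eqref{e:close} give $\bigl||x_v(T)|-\|\hx(T)\|\bigr|\le\nu/2$ for every $v$. Together with \eqref{e:close} and \eqref{e:dec}, this shows that $\theta_0\in\Omega'$. So $\theta$ converges exponentially to a state with $r=0$, and each $x_v$ stays within $\nu/4$ of $x_v(T)$. By \eqref{e:len}, as long as $\|\hx\|\ge\nu/2$, the length of $\hx$ after time $T$ is at most $\|\hr(T)\|/(\sqrt\kappa\,\nu)\le\nu/4$. Hence $\|\hx\|$ never falls to $\nu/2$, and this length bound holds for all time. For $t\ge T$ we conclude that $\|x-\hx\|\le3\nu/4$ and $\bigl||x_v|-\|\hx\|\bigr|\le\nu$, which proves (1) and (2).
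\end{proof}

\begin{remark}[An exact case]
If $\theta_0$ itself is fixed by $\Gamma$, then \eqref{e:avg} holds with $\eta=0$, and $x\equiv\hx$. An example with $j=2$ is the constant sheaf $\R^V$ on any vertex-transitive graph, where agent $v$ starts at the $v$-th basis vector and $\Gamma$ permutes topics along with agents.
\end{remark}

\section{The Phase Transition}\label{s:phase}

In this section there are no stubborn directions, so $P=I$.

\subsection{Solution of the Reduced Flow}

Assume $x_0\neq0$ and put $L=\delta_0^T\delta_0$. Define the spectral measure $\mu$ by $\int f\,d\mu=\langle x_0,f(L)x_0\rangle$, and set
\[
g(s)=\int\frac{d\mu(\lambda)}{\lambda+s},\qquad \kappa_c=\frac1{g(0+)},\qquad z=\inf\{s>0:\kappa g(s)\le1\}.
\]
Since $g$ is strictly decreasing, $z=0$ when $\kappa\le\kappa_c$, and otherwise $z$ is the unique positive root of $\kappa g(z)=1$. For the same reason, $z$ is continuous under weak convergence of $\mu$ to a nonzero limit.

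\begin{theorem}[The limit at every rate ratio]\label{t:sol}
Let $P=I$ and $Q=L-\kappa\,x_0\otimes x_0$. Then
\begin{equation}\label{e:sol}
\hx(t)=\Bigl(1+2\kappa\int_0^t\|e^{-sQ}x_0\|^2ds\Bigr)^{-1/2}e^{-tQ}x_0 .
\end{equation}
If $\kappa\le\kappa_c$, then $\hx^\infty=0$. If $\kappa>\kappa_c$, then
\begin{equation}\label{e:lim}
\hx^\infty=\sqrt{\frac z\kappa}\;\frac{(L+z)^{-1}x_0}{\|(L+z)^{-1}x_0\|}.
\end{equation}
Under the hypotheses of Theorem~\ref{t:red}, and with the probability stated there, the true opinions $x(t)$ stay within $\varepsilon$ of \eqref{e:sol} in the averaged norm for all time.
\end{theorem}

The network has conservation laws only at individual vertices. The reduced flow conserves the whole operator $Q$, and survival is decided by whether $Q$ has a negative eigenvalue.

\begin{proof}
By \eqref{e:red}, $(A^TA)'=\kappa(\hx'\otimes\hx+\hx\otimes\hx')$. Thus $A^TA=Q+\kappa\,\hx\otimes\hx$, and
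\[
\hx'=-Q\hx-\kappa\|\hx\|^2\hx .
\]
Differentiation shows that \eqref{e:sol} solves this equation.

For $s>0$, the equation $Q\varphi=-s\varphi$ reads $\varphi=\kappa\langle x_0,\varphi\rangle(L+s)^{-1}x_0$. It has a nonzero solution exactly when $\kappa g(s)=1$. If $\kappa\le\kappa_c$, it follows that $Q\succeq0$. Then $(\|\hx\|^2)'\le-2\kappa\|\hx\|^4$, so $\hx\to0$.

If $\kappa>\kappa_c$, then $-z$ is the only negative eigenvalue, and it is simple. Let $\varphi$ be the normalization of $(L+z)^{-1}x_0$, so that $\langle x_0,\varphi\rangle>0$. Substituting $e^{-tQ}x_0=e^{zt}\langle x_0,\varphi\rangle\varphi+O(1)$ into \eqref{e:sol} gives \eqref{e:lim}.
\end{proof}

\begin{remark}[Relation to the Friedkin--Johnsen model]
The cochain $z(L+z)^{-1}x_0$ minimizes $\|\delta_0x\|^2+z\|x-x_0\|^2$. It is the Friedkin--Johnsen equilibrium~\cite{FJ} with uniform stubbornness $z$, or the weighted reluctance equilibrium of \cite[\S7]{HG}. The limit \eqref{e:lim} is a positive multiple of it. Those models postulate an attachment to initial opinions. Here no agent has such an attachment; it arises from the adaptation of speech, with strength $z=\kappa\|\hx^\infty\|^2$.
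\end{remark}

The next two results concern sequences of networks with $\kappa>0$ fixed. We take either $j=2$, or $j=1$ with $\cI$ preserved by a vertex-transitive group. We write $x^\infty$ for any limit point of $x(t)$. One exists by \eqref{e:mono}, and the estimates are uniform over all choices.

\subsection{Constant Sheaves and Recurrence}

Suppose that finite connected vertex-transitive graphs of fixed degree $k$ converge locally to an infinite connected graph $G_\infty$. This means that their balls of each fixed radius are eventually isomorphic to those of $G_\infty$. Let $\mu_\infty$ be the spectral measure of the graph Laplacian of $G_\infty$ at a vertex. We use the standard identity $\int\lambda^{-1}d\mu_\infty=1/\mathcal C$, where $\mathcal C$ is the effective conductance from a vertex to infinity. Simple random walk is recurrent exactly when $\mathcal C=0$ \cite[Chapter 2]{LP}.

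\begin{corollary}\label{c:polya}
On these graphs, start from the constant sheaf $\R^d$ with independent opinions $x_v(0)\sim\mathcal N(0,I/d)$, where $d/\log n\to\infty$. Compute $z$ from $\mu_\infty$. The following limits hold in probability.
\begin{enumerate}
\item If $\kappa\le\mathcal C$, then $\|x^\infty\|\to0$.
\item If $\kappa>\mathcal C$, then with probability tending to one the flow converges to perfect public agreement. Moreover $\max_v\bigl||x_v^\infty|^2-z/\kappa\bigr|\to0$, and the private disagreement satisfies
\[
\frac1n\sum_{vw\in E}|x_v^\infty-x_w^\infty|^2\longrightarrow
\frac z\kappa\cdot\frac{\int\lambda(\lambda+z)^{-2}d\mu_\infty}{\int(\lambda+z)^{-2}d\mu_\infty}>0 .
\]
\end{enumerate}
In particular, private disagreement survives at every positive rate ratio if and only if $G_\infty$ is recurrent.
\end{corollary}

\begin{proof}
The initial state is $d$-homogeneous, with $\Gamma$ acting on $C^1$ by signed permutations. We have $|\delta_0|_\infty=\sqrt{2k}$ and $\PP(|x_0|_\infty>2)\le ne^{-d/2}$. So the failure probability in Theorem~\ref{t:red} tends to zero for a fixed $\Lambda$ and every $\varepsilon$.

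The moment $\langle x_0,L^px_0\rangle$ has variance at most $2(2k)^{2p}/(nd)$. Its mean is a diagonal entry of the $p$-th power of the graph Laplacian, which eventually equals $\int\lambda^pd\mu_\infty$. All the measures are supported in $[0,2k]$, so $\mu\to\mu_\infty$ weakly in probability. Now apply Theorems~\ref{t:red} and~\ref{t:sol} and the continuity of $z$. The private disagreement is $\langle x^\infty,Lx^\infty\rangle$, which we evaluate by \eqref{e:lim}. Its limit is positive because $\mu_\infty$ has mean $k>0$.
\end{proof}

The mean initial opinion tends to zero, so case (1) is the consensus that honest averaging would reach. On a recurrent graph, an agent's own initial opinion keeps returning, and even slow learning has time to accommodate it. The voter model behaves in the opposite way, since there recurrence produces consensus~\cite{HL}. Table~\ref{tab} inserts the classical Green functions; the value for $\Z^3$ comes from Watson's integral~\cite{Wa}.

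\begin{table}[ht]
\centering
\caption{Thresholds for $\kappa=j\beta/\alpha$ in Corollary~\ref{c:polya}.}\label{tab}
\begin{tabular}{lll}
\toprule
$G_\infty$ & Threshold $\mathcal C$ & Selected stubbornness\\
\midrule
$\Z$ & $0$ & $z=\sqrt{4+\kappa^2}-2$\\
$\Z^2$ & $0$ & $z\sim32e^{-4\pi/\kappa}$ as $\kappa\to0$\\
$\Z^3$ & $3.956\ldots$ & $z=0$ up to the threshold\\
$k$-regular tree, $k\ge3$ & $k(k-2)/(k-1)$ & $z=0$ up to the threshold\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Many topics are needed]
For $j=2$, the vertex conservation law gives $|x_v(t)|^2\ge|x_v(0)|^2-k\alpha/\beta$. If $d$ is fixed, the Gaussian tail then keeps the opinions of a positive fraction of agents away from zero at every $\beta>0$. Case (1) is therefore false for bounded $d$.
\end{remark}

\subsection{Gaussian Sheaves and the Euler Characteristic}

\begin{corollary}\label{c:gauss}
Take vertex-transitive graphs of degree $k$, with vertex stalks $\R^d$, edge stalks $\R^\ell$, and deterministic unit opinions $x_v(0)$. Let all entries of the restriction maps be independent $\mathcal N(0,1/(k\ell))$. Suppose that $k\ell/\log n\to\infty$, that $d/\ell$ is bounded, and that $\dim C^0/\dim C^1=2d/(k\ell)\to\rho$. Then
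\[
\|x^\infty\|^2\longrightarrow\max\Bigl\{0,\ 1-\frac1{\rho+\kappa}\Bigr\}\qquad\text{in probability.}
\]
Writing $\chi=\dim H^0-\dim H^1=\dim C^0-\dim C^1$, this limit is positive exactly when $\kappa>\lim(-\chi/\dim C^1)$.
\end{corollary}

\begin{proof}
Rotating each vertex stalk, we may assume that all $x_v(0)$ are equal. The state is then $N$-homogeneous with $N=k\ell$. Each block satisfies $\mathbb E|(\delta_0)_{ev}|_{\rm op}^2=O((d+\ell)/N)=O(1/k)$. The local norm of $\delta_0$ at one vertex thus has bounded mean, and it is $1$-Lipschitz. Gaussian concentration and a union bound give $\PP(\theta_0\in\Omega_\Lambda)\to1$ for a fixed $\Lambda$.

We next identify $\mu$. Invariance under independent orthogonal maps of the vertex stalks gives $\mathbb E\langle x_0,L^px_0\rangle=\mathbb E\operatorname{tr}L^p/(nd)$. The matrix of variances of $\delta_0$ has column sums $1$, row sums $2d/N$, and entries at most $1/N$. In Wick's formula for $\mathbb E\operatorname{tr}L^p$, each pairing glues the closed walk into a connected bipartite multigraph with $p$ edges. It contributes the sum, over labelings by rows and columns, of the product of the variances. Summing over leaves in turn, a tree with $q$ column vertices contributes $nd\,(2d/N)^{q-1}$. Any other multigraph contributes $O_p(nd/N)$, as one sees by bounding the edges outside a spanning tree by $1/N$. The tree terms are the same as for a matrix with identically distributed entries. Hence the expected moments converge to those of the Marchenko--Pastur law with ratio $\rho$~\cite{MP}.

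Each moment of $\mu$ is Lipschitz on $\Omega_\Lambda$, so it concentrates about a median. Its square is at most the moment of twice the order, so it is uniformly integrable. Therefore $\mu$ converges in probability to the Marchenko--Pastur law. This law satisfies
\[
\frac1{g(s)}=s+\frac1{1+\rho g(s)},\qquad \frac1{g(0+)}=\max\{0,1-\rho\}.
\]
For $\kappa>1-\rho$, substituting $g(z)=1/\kappa$ gives $z/\kappa=1-1/(\rho+\kappa)$. Theorems~\ref{t:red} and~\ref{t:sol} finish the proof.
\end{proof}

As $\kappa\to0$, the formula becomes $\max\{0,1-1/\rho\}$, the fraction of opinion space that a dimension count forces to consist of global sections. Learning acts as though $\kappa$ further opinion dimensions were available per constraint. The corollary includes scalar stalks on graphs of degree $k\gg\log n$. There the critical ratio $\beta/\alpha$ is $1/2$ when both ends of each edge adapt, and $1$ when only one does.

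\section{Stubborn Opinions and Slow Rhetoric}\label{s:stub}

We now allow $u\neq0$. Let $L_\cQ$ be the restriction of $PLP$ to $C^0(\cQ)$, and suppose that it is invertible. For $\beta=0$, the free opinions converge to the solution
\[
y^{\rm P}=-L_\cQ^{-1}PLu
\]
of the sheaf Poisson equation \cite[Theorem 3.2]{BG}. The residual $\omega=\delta_0(u+y^{\rm P})$ is orthogonal to $\delta_0C^0(\cQ)$. It represents the obstruction $\partial(u)\in H^1(G;\cQ)$, and $u$ is called \emph{incompatible} when $\omega\ne0$. One might expect to recover $y^{\rm P}$ as $\beta/\alpha\to0$. The obstruction changes this limit.

\begin{theorem}[The limit of slow adaptation]\label{t:slow}
Suppose that $|\theta_0|_\infty\le\Lambda$, $\|u\|\ge1/\Lambda$ and $L_\cQ\succeq1/\Lambda$. There is a unique $\tau\ge0$ with
\begin{equation}\label{e:tau}
2\tau\|u\|^2+\bigl\|\delta_0e^{\tau L_\cQ^{-1}}y^{\rm P}\bigr\|^2=\|\delta_0u\|^2,
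\end{equation}
and $\tau>0$ if and only if $u$ is incompatible. For $0<\kappa\le1/(2\Lambda^3)$,
\begin{equation}\label{e:slow}
\bigl\|\hx^\infty-u-e^{\tau L_\cQ^{-1}}y^{\rm P}\bigr\|\le C\kappa,\qquad C=C(\Lambda).
\end{equation}
If $\theta_0$ is $N$-homogeneous, then \eqref{e:flow} converges and $x^\infty$ satisfies \eqref{e:slow} with $C+1$ in place of $C$, except when one of the three hypotheses fails or on an event of probability $c^{-1}ne^{-cN}$, where $c=c(\Lambda,\kappa)>0$.
\end{theorem}

The proof differentiates the opinion equation once more. The resulting second-order equation separates the fast relaxation from a slow drift, whose clock is the accumulated disagreement.

\begin{proof}
Let $\Phi(\tau)$ be the left side of \eqref{e:tau}. Diagonalizing $L_\cQ$ shows that $\Phi'\ge2\|u\|^2$, and orthogonality gives $\Phi(0)=\|\delta_0u\|^2-\|\omega\|^2$. This proves the claims about $\tau$.

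Write $\hx=u+y$, let $B$ be the restriction of $A$ to $C^0(\cQ)$, and put $w=Au$. Then
\[
\hr=By+w,\qquad y'=-B^T\hr,\qquad B'=-\kappa\,\hr\otimes y,\qquad w'=-\kappa\|u\|^2\hr .
\]
As in Theorem~\ref{t:sol}, $B^TB=L_\cQ+\kappa(y\otimes y-y_0\otimes y_0)$, so $B^TB\succeq1/(2\Lambda)$. By \eqref{e:en}, $\|\hr\|\le Ce^{-\kappa\|u\|^2t}$. Hence $\|w\|\le C$, then $\|By\|\le C$, and then $\|y\|\le C$. It follows that $B^TB=L_\cQ+O(\kappa)$. The clock $s(t)=\kappa\int_0^t\|\hr\|^2$ satisfies $s\le C$ and $s'\le C\kappa$. All these constants are independent of $\kappa$.

Differentiating $p=y'=-B^T\hr$ gives
\[
p'=-(B^TB+\kappa\|\hx\|^2)p+s'y .
\]
Thus $\|p\|'\le-\|p\|/(2\Lambda)+Cs'$ almost everywhere, and $\int_0^\infty\|p\|\le C$. Also $p\to0$, because $\hr\to0$. Put $h=y+L_\cQ^{-1}p$. Then $h(0)=y^{\rm P}$ and
\[
h'=s'L_\cQ^{-1}y+O(\kappa\|p\|)=s'L_\cQ^{-1}h+O(\kappa\|p\|).
\]
Variation of constants yields
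\begin{equation}\label{e:ys}
y^\infty=e^{s_\infty L_\cQ^{-1}}y^{\rm P}+O(\kappa).
\end{equation}

To find $s_\infty$, note that $\langle\hr,w\rangle=\|\hr\|^2+\langle p,y\rangle$. Integrating $(\|w\|^2)'=-2\kappa\|u\|^2\langle\hr,w\rangle$ gives
\[
\|w^\infty\|^2=\|\delta_0u\|^2-2s_\infty\|u\|^2+O(\kappa).
\]
On the other hand, $\|w^\infty\|^2=\lim\|By\|^2=\|\delta_0y^\infty\|^2+O(\kappa)$. With \eqref{e:ys}, this says that $\Phi(s_\infty)=\Phi(\tau)+O(\kappa)$. Since $\Phi'\ge2/\Lambda^2$, we get $s_\infty=\tau+O(\kappa)$, and \eqref{e:slow} follows. For the last assertion, apply Theorem~\ref{t:red} with $1/\kappa$ in place of $\Lambda$ and with $\varepsilon=\kappa\le\|u\|$.
\end{proof}

A mode of the Poisson equilibrium with eigenvalue $\lambda$ is multiplied by $e^{\tau/\lambda}$, so the least constrained modes grow the most. Slowing the adaptation postpones this drift but does not remove it. There is no conflict with the structural stagnation bound \cite[Proposition 6.1]{BG}, whose effective gap depends on the trajectory and hence on $\beta/\alpha$.

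\begin{example}
Take a discrete torus of fixed degree $k$ and even side length at least $4$, with the constant sheaf $\R^{2d}$ and $j=2$. Even agents are stubborn on the first $d$ topics, and odd agents on the last $d$. Let the stubborn values be independent $\mathcal N(0,I/d)$ with $d/\log n\to\infty$, and let the free opinions start at zero. This state is $d$-homogeneous: translations act, and odd translations also swap the two sets of topics.

Here $L_\cQ=kI$, and $y_v^{\rm P}$ is the average of the neighbors' stubborn values. In probability, $\|u\|^2\to1$, $\|y^{\rm P}\|^2\to1/k$ and $\|\delta_0u\|^2\to k$. Letting first $d\to\infty$ and then $\kappa\to0$, the free opinions approach $\xi y^{\rm P}$, where $2\log\xi+\xi^2/k=1$. On cycles $\xi\approx1.17$, and $\xi\to\sqrt e$ as the degree grows.
\end{example}

\section{Conclusion}

On a homogeneous discourse sheaf, joint diffusion behaves for all time like one conversation with learning rate $\kappa=j\beta/\alpha$. Without stubborn directions, the spectral measure of the initial opinions determines both the boundary between neutral consensus and rhetorical agreement and the amount of conviction that survives. With incompatible stubborn directions and a spectral gap, the limit of slow adaptation is singular, and it amplifies the Poisson equilibrium.

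Our results do not cover networks whose agents differ in law, or policies that freeze both maps on some edges. In the first case the local correlations need not agree, and in the second the damping used in Proposition~\ref{p:long} is lost. It would be interesting to know whether recurrence still governs the survival of private disagreement on general graphs of bounded degree.

\begin{thebibliography}{99}
\bibitem{BG} V.~Bosca and R.~Ghrist. Selective adaptation of beliefs and communication on cellular sheaves. arXiv:2601.22431, 2026.
\bibitem{FJ} N.~E. Friedkin and E.~C. Johnsen. Social influence and opinions. \emph{J. Math. Sociol.} 15 (1990).
\bibitem{Fu} K.~Fukumizu. Effect of batch learning in multilayer neural networks. \emph{Proc. ICONIP}, 1998.
\bibitem{Gi} G.~Giacomin. \emph{Random Polymer Models}. Imperial College Press, 2007.
\bibitem{HG} J.~Hansen and R.~Ghrist. Opinion dynamics on discourse sheaves. \emph{SIAM J. Appl. Math.} 81 (2021). arXiv:2005.12798.
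\bibitem{HC} F.~Hernandez Caralt, G.~Bern\'ardez Gil, I.~Duta, P.~Li\`o, and E.~Alarc\'on Cot. Joint diffusion processes as an inductive bias in sheaf neural networks. arXiv:2407.20597, 2024.
\bibitem{HL} R.~Holley and T.~M. Liggett. Ergodic theorems for weakly interacting infinite systems and the voter model. \emph{Ann. Probab.} 3 (1975).
\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{MP} V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1 (1967).
\bibitem{MBB} S.~Martin, F.~Bach, and G.~Biroli. Silent alignment in two-layer linear networks: a high-dimensional perspective. arXiv:2610.29864, 2026.
\bibitem{Ma} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1 (1991).
\bibitem{Oja} E.~Oja. A simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.} 15 (1982).
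\bibitem{St} H.~E. Stanley. Spherical model as the limit of infinite spin dimensionality. \emph{Phys. Rev.} 176 (1968).
\bibitem{TFHV} S.~Tarmoun, G.~Fran\c{c}a, B.~Haeffele, and R.~Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. \emph{Proc. ICML}, 2021.
\bibitem{Wa} G.~N. Watson. Three triple integrals. \emph{Quart. J. Math.} 10 (1939).
\end{thebibliography}

\end{document}
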